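# A sharp rate exponent for the multi-objective proximal gradient method with steep Bregman distances on smooth strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-objective proximal gradient method with Bregman distance converges linearly on strongly convex problems when the kernel of the distance has a Lipschitz continuous gradient. This hypothesis excludes the Kullback–Leibler (KL) distance and every other steep kernel. We ask what ordinary strong convexity is worth for these kernels.

We consider objectives with Lipschitz continuous gradients and condition numbers at most $\kappa>1$. The feasible set is compact and convex, and is enforced by a steep, strongly convex, $\gamma$-Hölder kernel with $\gamma>2/(\kappa+1)$. The KL distance on a standard-form polytope qualifies for every $\kappa$. We prove that the usual merit function is $O(k^{-1-1/\kappa})$. The constant does not depend on the number $m$ of objectives, and it depends on the kernel and the starting point only through a Hölder bound. Among bounds that are uniform in this sense, the exponent is optimal: for each $m\ge3$, quadratic problems with the KL distance exclude every exponent above $1+\frac{m-1}{(m-2)\kappa+1}$. We also show that, in the same worst-case sense, the KL method is polynomially slower with three objectives than with one.

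**Keywords:** multi-objective optimization, Bregman distance, mirror descent, strong convexity, worst-case rate.

## 1 Introduction

We study the multi-objective problem

$$\min_{x\in\mathbf R^n}\ F(x),\qquad F_i:=f_i+\delta_C,\quad i=1,\dots,m, \tag{1}$$

where each $f_i$ is strongly convex with a Lipschitz continuous gradient, and $\delta_C$ is the indicator function of a compact convex set $C$. Progress is measured by the merit function

$$u_0(x):=\max_{z\in C}\ \min_{i}\ \{f_i(x)-f_i(z)\},\qquad x\in C,$$

which is the optimality gap when $m=1$.

For Euclidean descent methods [2, 3], the standard rates are the same as in single-objective optimization [4, 5]. Chen, Fukuda and Yamashita [1] replaced the Euclidean distance by the Bregman distance of a kernel $\omega$, building on relative smoothness [6, 7]. They obtained $u_0(x^k)=O(1/k)$ for convex problems, and a linear rate for strongly convex ones when $\nabla\omega$ is Lipschitz continuous. Their only non-Euclidean example, the KL distance, does not satisfy this last hypothesis. Chen, Tang and Yang [8] allow steep kernels, but their linear rates need relative strong convexity or a Bregman–PL inequality. Ordinary strong convexity implies neither. To our knowledge, $O(1/k)$ is the best uniform bound available for (1) with a steep kernel.

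More is known for a single objective. Azizian, Iutzeler, Malick and Mertikopoulos [9] give local rates in terms of the behavior of the kernel near the solution. Linear rates hold under strict complementarity and a Kurdyka–Łojasiewicz condition [10], or at interior solutions under restricted relative strong convexity [11]. The hypotheses and constants in these results depend on the solution. This is a real limitation for (1), where the limit changes with the starting point and may lie on a face of $C$ or arbitrarily close to one.

We therefore look for a rate that holds wherever the limit lies. Suppose that each $f_i$ has condition number at most $\kappa$, and that the kernel is steep, strongly convex and $\gamma$-Hölder on $C$. We prove the following.

- If $\gamma>2/(\kappa+1)$, then $u_0(x^k)=O(k^{-1-1/\kappa})$, with a constant stepsize or with backtracking (Theorem 4.1).
- For $m\ge3$ and the KL distance, no bound with the same uniformity has exponent above $1+\frac{m-1}{(m-2)\kappa+1}$, even for quadratic objectives (Theorem 4.2). This value tends to $1+1/\kappa$ as $m\to\infty$.
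- For $m=1$, the KL distance and a constant stepsize, every exponent below $1+\frac{2\sqrt\kappa}{1+\kappa}$ is valid, and every exponent below $2$ is valid for a quadratic (Proposition 4.1). Three quadratics allow at most $1+\frac{2}{1+\kappa}$.

Thus the agreement between single-objective and multi-objective rates fails for steep kernels. The lower bound is a worst-case statement: the instance depends on the horizon $K$ and has dimension $O(\log K)$.

The upper bound combines the dual averaging form of mirror descent [12, 13] with the interpolation inequality of [14] in a new potential function. The lower bound uses the fact that entropic dynamics near the boundary alternate long waits with fast jumps. This behavior is familiar from saddle-to-saddle dynamics [15].

Section 2 collects the assumptions on the kernel and three lemmas. Section 3 recalls the method and describes its multipliers. Section 4 proves the three results, and Section 5 lists what remains open.

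## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\Delta_m$ for the unit simplex of $\mathbf R^m$, $\mathbf e_i$ for unit vectors and $\operatorname{ri}C$ for the relative interior of $C$. Vector inequalities are componentwise. For a function $\omega$ differentiable at $y$, let

$$B_\omega(x,y):=\omega(x)-\omega(y)-\nabla\omega(y)^\top(x-y).$$

**Assumption 2.1.** *The kernel $\omega$ and the starting point $x^0\in\operatorname{ri}C$ satisfy the following.*

- *$\omega$ is continuous and $1$-strongly convex on $C$, and differentiable at every point of $\operatorname{ri}C$.*
- *$\omega$ is steep: for every $p\in\mathbf R^n$, the minimizer of $\omega(x)+p^\top x$ over $C$ lies in $\operatorname{ri}C$.*
- *There are $H>0$ and $\gamma\in(0,1)$ such that*

$$|B_\omega(x,x^0)-B_\omega(y,x^0)|\le H\|x-y\|^\gamma\qquad\text{for all }x,y\in C. \tag{2}$$

**Example 2.1** (KL distance). Let $C\subseteq[0,1]^n$ be the intersection of $\mathbf R^n_+$ with an affine subspace that contains a positive vector, and let $\omega(x)=\sum_jx_j\log x_j$. The first two conditions are standard. For $0\le s\le t\le1$,

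$$\Big|\int_s^t\log v\,dv\Big|\le\int_0^{t-s}\frac{v^{\gamma-1}}{1-\gamma}\,dv=\frac{(t-s)^\gamma}{\gamma(1-\gamma)}.$$

Hence (2) holds for every $\gamma\in(0,1)$, with $H=n^{1-\gamma/2}\big(\frac1{\gamma(1-\gamma)}+\max_j|\log x^0_j|\big)$.

**Lemma 2.1.** [14, Theorem 4] *Let $\varphi:\mathbf R^n\to\mathbf R$ have an $\ell$-Lipschitz gradient and be $(\ell/\kappa)$-strongly convex, with $\kappa>1$. For all $x,z$, with $w:=\nabla\varphi(x)-\nabla\varphi(z)$,*

$$B_\varphi(z,x)\ge\frac{\|w\|^2}{2\ell}+\frac{\ell}{2(\kappa-1)}\Big\|x-z-\frac w\ell\Big\|^2.$$

**Lemma 2.2.** *Let every $f_i$ be $\mu$-strongly convex. If $x,z\in C$ and $F(z)\le F(x)$, then $\|x-z\|^2\le8u_0(x)/\mu$.*

*Proof.* For every $i$ we have $f_i(\frac{x+z}2)\le f_i(x)-\frac\mu8\|x-z\|^2$. □

**Lemma 2.3.** *Let $\sigma>0$ and $\gamma\in(0,1)$ satisfy $1+\sigma\ne\frac2{2-\gamma}$, and put $\alpha:=\min\{1+\sigma,\frac2{2-\gamma}\}$. Suppose that numbers $U_k\ge0$ satisfy*

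$$U_K\le c_0K^{-1-\sigma}\Big(1+\sum_{k=1}^{K-1}k^{\sigma-1}U_k^{\gamma/2}\Big)\qquad\text{for all }K\ge1. \tag{3}$$

*Then $U_k\le ck^{-\alpha}$ for all $k\ge1$, where $c$ depends only on $c_0,\sigma,\gamma$.*

*Proof.* There is $c_1$ such that $1+\sum_{k=1}^{K-1}k^{\sigma-1-\alpha\gamma/2}\le c_1K^{1+\sigma-\alpha}$ for all $K$. Indeed, if $\alpha=1+\sigma$, then $\alpha\gamma/2>\sigma$ and the series converges. Otherwise the summand is $k^{\sigma-\alpha}$, with $\sigma-\alpha>-1$. Choose $c\ge1$ with $c_0c_1c^{\gamma/2}\le c$ and use induction on $K$. □

## 3 The method and its multipliers

The objectives satisfy the following condition.

**Assumption 3.1.** *There is $\kappa>1$ such that each $f_i:\mathbf R^n\to\mathbf R$ has an $L^i$-Lipschitz gradient and is $(L^i/\kappa)$-strongly convex. We put $L:=\max_iL^i$ and $\mu:=\min_iL^i/\kappa>0$.*

For problem (1), the method of [1], run without a stopping test, is

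$$x^{k+1}:=\operatorname*{argmin}_{x\in C}\Big\{\max_i\nabla f_i(x^k)^\top(x-x^k)+L_kB_\omega(x,x^k)\Big\}. \tag{4}$$

### 3.1 Stepsizes

We require constants $0<\underline L\le\bar L$ such that, for all $i$ and $k$,

$$\underline L\le L_k\le\bar L,\qquad B_{f_i}(x^{k+1},x^k)\le L_kB_\omega(x^{k+1},x^k). \tag{5}$$

Both rules of [1] have this property, because $B_\omega(x,y)\ge\frac12\|x-y\|^2$. The constant rule takes $L_k=\bar L\ge L$. The backtracking rule starts from $L_{-1}=s>0$ and multiplies the previous value by $\eta>1$ until $B_{f_i}(x^{k+1},x^k)\le\frac{L_k}2\|x^{k+1}-x^k\|^2$ for all $i$. It gives $s\le L_k\le\max\{s,\eta L\}$.

The optimal value in (4) is nonpositive, so (5) implies $F(x^{k+1})\le F(x^k)$.

### 3.2 Multipliers

For $\beta\in\Delta_m$, put $f_\beta:=\sum_i\beta_if_i$ and

$$x^k_\beta:=\operatorname*{argmin}_{x\in C}\big\{\nabla f_\beta(x^k)^\top x+L_kB_\omega(x,x^k)\big\}.$$

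We call $\beta$ a *multiplier* at step $k$ if it minimizes $B_\omega(x^k,x^k_\beta)$ over $\Delta_m$.

**Lemma 3.1.** *Under Assumption 2.1, the following hold.*

*(a) For all $x\in C$ and $\beta\in\Delta_m$,*

$$B_\omega(x,x^k_\beta)=B_\omega(x,x^k)+L_k^{-1}\nabla f_\beta(x^k)^\top(x-x^k_\beta)-B_\omega(x^k_\beta,x^k).$$

*(b) A multiplier $\beta^k$ exists, and $x^{k+1}=x^k_{\beta^k}$. Any $\beta$ supported on the indices that maximize $\nabla f_i(x^k)^\top(x^k_\beta-x^k)$ is a multiplier.*

*(c) For all $x\in C$,*

$$B_\omega(x,x^k)=B_\omega(x,x^0)-B_\omega(x^k,x^0)+\sum_{l<k}L_l^{-1}\nabla f_{\beta^l}(x^l)^\top(x-x^k).$$

*Proof.* By steepness, $x^k_\beta\in\operatorname{ri}C$, so its optimality condition is an equation along $C$. Part (a) is then the three-point identity [16].

For (b), apply the minimax theorem to $\nabla f_\beta(x^k)^\top(x-x^k)+L_kB_\omega(x,x^k)$ on $C\times\Delta_m$. By (a) with $x=x^k$, the dual function is $-L_kB_\omega(x^k,x^k_\beta)$. The support condition says that $(x^k_\beta,\beta)$ is a saddle point.

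Summing (a) over the steps shows that the two sides of (c) differ by a constant. Both vanish at $x=x^k$. □

## 4 Convergence analysis

### 4.1 The upper bound

Fix $K\ge1$, and let $z\in C$ attain the maximum in $u_0(x^K)$. By monotonicity,

$$f_i(z)\le f_i(x^k)-u_0(x^K)\qquad\text{for all }i\text{ and all }k\le K. \tag{6}$$

The function $\varphi_k:=f_{\beta^k}/L_k$ satisfies the hypotheses of Lemma 2.1 with $\ell_k:=\sum_i\beta_i^kL^i/L_k$. This number lies between $\ell_-:=\kappa\mu/\bar L$ and $\ell_+:=L/\underline L$. Define

$$v^k:=x^k-z,\quad w^k:=\nabla\varphi_k(x^k)-\nabla\varphi_k(z),\quad W_k:=\sum_{l<k}w^l,\quad A_k:=\ell_++\sum_{l<k}\ell_l,$$

and the potential

$$E_k:=B_\omega(z,x^k)+\frac{\|W_k\|^2}{2A_k}.$$

**Lemma 4.1.** *Suppose that Assumptions 2.1 and 3.1 and condition (5) hold, and let $t_k:=\ell_k/(\kappa A_k)$. For $0\le k<K$,*

$$(1+t_k)\big(E_{k+1}+u_0(x^K)/\bar L\big)\le E_k+t_kH\|v^k\|^\gamma.$$

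*Proof.* We bound both $E_k$ and its decrease in terms of the same square.

By (6), $\varphi_l(z)\le\varphi_l(x^k)$ for every $l$. The descent lemma then gives $-\nabla\varphi_l(z)^\top v^k\le\frac{\ell_l}2\|v^k\|^2$, that is,

$$\nabla\varphi_l(x^l)^\top(z-x^k)\le-(w^l)^\top v^k+\frac{\ell_l}2\|v^k\|^2.$$

Inserting this and (2) in Lemma 3.1(c), and completing the square, we get

$$E_k\le H\|v^k\|^\gamma+\frac{A_k}2\Big\|v^k-\frac{W_k}{A_k}\Big\|^2. \tag{7}$$

Next, Lemma 3.1(a) and (5) give

$$B_\omega(z,x^{k+1})\le B_\omega(z,x^k)+\varphi_k(z)-\varphi_k(x^{k+1})-B_{\varphi_k}(z,x^k). \tag{8}$$

We also have the identity

$$\frac{\|W_{k+1}\|^2}{2A_{k+1}}=\frac{\|W_k\|^2}{2A_k}+\frac{\|w^k\|^2}{2\ell_k}-\frac{A_k\ell_k}{2A_{k+1}}\Big\|\frac{w^k}{\ell_k}-\frac{W_k}{A_k}\Big\|^2.$$

Add these two relations, and apply (6) and Lemma 2.1. The terms $\|w^k\|^2/(2\ell_k)$ cancel, leaving

$$E_{k+1}+\frac{u_0(x^K)}{\bar L}\le E_k-\frac{\ell_k}{2(\kappa-1)}\Big\|v^k-\frac{w^k}{\ell_k}\Big\|^2-\frac{A_k\ell_k}{2A_{k+1}}\Big\|\frac{w^k}{\ell_k}-\frac{W_k}{A_k}\Big\|^2.$$

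Now use $\|p\|^2/a+\|q\|^2/b\ge\|p+q\|^2/(a+b)$, with $a=(\kappa-1)/\ell_k$ and $b=1/\ell_k+1/A_k$. This gives

$$E_{k+1}+\frac{u_0(x^K)}{\bar L}\le E_k-\frac{t_k}{1+t_k}\cdot\frac{A_k}2\Big\|v^k-\frac{W_k}{A_k}\Big\|^2.$$

The claim follows from (7). □

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 3.1 and condition (5) hold, and that $\gamma\ne2/(\kappa+1)$. Put*

$$\alpha:=\min\Big\{1+\frac1\kappa,\ \frac2{2-\gamma}\Big\}.$$

*Then $x^k$ converges to a Pareto optimal point $x^*$, and*

$$\frac\mu8\|x^k-x^*\|^2\le u_0(x^k)\le c\,k^{-\alpha}\qquad\text{for all }k\ge1.$$

*The constant $c$ depends only on $\kappa,\mu,L,\underline L,\bar L,\gamma,H$ and an upper bound on $\operatorname{diam}C$. In particular, $\alpha=1+1/\kappa$ if $\gamma>2/(\kappa+1)$, which can always be arranged in Example 2.1.*

*Proof.* Let $P_k:=\prod_{l<k}(1+t_l)$. Multiplying the inequality of Lemma 4.1 by $P_k$ and summing, we obtain

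$$\frac{u_0(x^K)}{\bar L}\sum_{k=1}^KP_k\le E_0+H\sum_{k=0}^{K-1}t_kP_k\|v^k\|^\gamma. \tag{9}$$

Put $\tau_k:=\ell_k/A_k\le1$. Then $\sum_k\tau_k^2\le2\ell_+\sum_k(A_k^{-1}-A_{k+1}^{-1})\le2$, and

$$\log(1+\tau_k)\le\kappa\log(1+t_k)\le\log(1+\tau_k)+\tau_k^2/2.$$

Since $1+\tau_k=A_{k+1}/A_k$, it follows that $(A_k/\ell_+)^{1/\kappa}\le P_k\le e\,(A_k/\ell_+)^{1/\kappa}$. Moreover, $(k+1)\ell_-\le A_k\le(k+1)\ell_+$. Hence $P_k$ has order $(k+1)^{1/\kappa}$, and $t_kP_k$ has order $(k+1)^{1/\kappa-1}$.

By (2), $E_0\le H\|v^0\|^\gamma\le H(\operatorname{diam}C)^\gamma$. By (6) and Lemma 2.2, $\|v^k\|^2\le8u_0(x^k)/\mu$. So (9) implies (3) with $U_k=u_0(x^k)$ and $\sigma=1/\kappa$, and Lemma 2.3 gives the rate.

Lemma 2.2 also gives $\|x^k-x^l\|^2\le8u_0(x^k)/\mu$ for $l\ge k$. The sequence therefore has a limit $x^*$, which satisfies the stated bound. If $F(y)\le F(x^*)$, the same lemma shows that $x^k\to y$, so $y=x^*$. Thus $x^*$ is Pareto optimal. □

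When $\gamma=2/(\kappa+1)$, increasing $\kappa$ slightly gives every exponent below $\alpha$.

The exponent $2/(2-\gamma)$ is attained in dimension one, essentially by [9, Example 3.3]. Take $C=[0,1]$, $f_1(x)=\mu x^2/2$, $\omega(x)=x^2/2-x^\gamma-(1-x)^\gamma$ and $L_k=\bar L$. Then $p_k:=-\omega'(x^k)$ satisfies $p_{k+1}=p_k+\mu x^k/\bar L$ and $p_k\sim\gamma(x^k)^{\gamma-1}$. So $p_k^{(2-\gamma)/(1-\gamma)}$ grows linearly, and $u_0(x^k)$ has order $k^{-2/(2-\gamma)}$.

### 4.2 The lower bound

We now show that the exponent $1+1/\kappa$ cannot be improved either.

**Theorem 4.2.** *Let $m\ge3$, $0<\mu<L\le\bar L$, $\kappa=L/\mu$, $\gamma\in(0,1)$ and*

$$\alpha>1+\frac{m-1}{(m-2)\kappa+1}.$$

*There are $c,H,n_0>0$ such that, for every $K\ge2$, one can find*

- *a polytope $C$ as in Example 2.1, with $n\le n_0\log K$ and $\operatorname{diam}C\le2$,*
- *a point $x^0\in\operatorname{ri}C$ for which the KL distance satisfies (2),*
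- *quadratic functions $f_1,\dots,f_m$ with $\mu I\preceq\nabla^2f_i\preceq LI$,*

*for which method (4), with the KL distance and $L_k=\bar L$, satisfies $u_0(x^k)\ge ck^{-\alpha}$ for $1\le k\le K$.*

The proof has two parts. We first show that the method can be made to follow any motion that satisfies certain sign conditions. We then construct a slow motion that satisfies them.

#### 4.2.1 Prescribing the iterates

On $[0,\frac12]^p$, let $\psi(y):=\sum_r\big[(\frac12+y^{(r)})\log(1+2y^{(r)})-y^{(r)}\big]$, where $y^{(r)}$ is the $r$th coordinate. The gradient of $\psi$ has entries $\log(1+2y^{(r)})\in[0,2y^{(r)}]$, and $I\preceq\nabla^2\psi\preceq2I$.

**Definition 4.1.** *A schedule consists of*

- *points $y_0,\dots,y_N\in\mathbf R^p_+$ with $\|y_j\|\le\frac12$ and nonzero edges $d_j:=y_{j+1}-y_j$,*
- *symmetric matrices $Q_1,\dots,Q_m$ with $\mu I\preceq Q_i\preceq LI$, and a vector $\zeta\in\mathbf R^p$,*
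- *for each $j<N$, an integer $T_j\ge1$, a weight $\lambda^j\in\Delta_m$ and numbers $\rho_{1j},\dots,\rho_{mj}$.*

*The schedule is basic if $\lambda^j_m=0$, $\rho_{1j}=3\bar L\|d_j\|^2$ and $\rho_{ij}=4\bar L\|d_j\|^2$, for all $j<N$ and $i\ge2$.*

A schedule describes a motion that starts at $y_0$, waits $T_j$ steps at $y_j$, and then jumps to $y_{j+1}$ in one step. The motion ends on reaching $y_N$. The number $\rho_{ij}$ will be the decrease of objective $i$ along edge $j$.

Let $y_{j(k)}$ be the position at time $k$, and let $k_j$ be the last time spent at $y_j$. Put $\lambda(k):=\lambda^{j(k)}$ if the step from $k$ to $k+1$ is a wait, and $\lambda(k):=\mathbf e_1$ if it is a jump. The *score* of edge $j$ at time $k$ is

$$\Sigma_k(j):=d_j^\top\big(\zeta+\bar L\nabla\psi(y_{j(k)})\big)+\sum_{l<k}\sum_i\lambda_i(l)\Big[d_j^\top Q_i\big(y_{j(l)}-y_j-\tfrac12d_j\big)-\rho_{ij}\Big].$$

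**Lemma 4.2.** *Let $\gamma\in(0,1)$, and suppose that a basic schedule satisfies, for all $j<N$,*

$$\Sigma_0(0)>0,\qquad\Sigma_0(j)\ge0,\qquad\Sigma_k(j)>0\quad\text{for }1\le k\le k_j. \tag{10}$$

*Then there is an instance of Example 2.1 with $n=p+m(N+1)$, $\operatorname{diam}C\le2$, $H=2+\|\zeta\|/\bar L$ and quadratic objectives with $\mu I\preceq\nabla^2f_i\preceq LI$, on which method (4) with $L_k=\bar L$ satisfies*

$$u_0(x^k)\ge2\bar L\|d_{j(k)}\|^2\qquad\text{for }0\le k\le k_{N-1}.$$

*Proof.* *Step 1: timing the jumps.* We use the last objective to modify the schedule so that (10) still holds, $\rho_{mj}\ge4\bar L\|d_j\|^2$, and

$$\Sigma_k(j)<0\qquad\text{for }k>k_j. \tag{11}$$

Choose $s_j>0$ such that $0<\Sigma_{k_j}(j)-T_js_j<\bar L\|d_j\|^2$. For $\nu\in(0,1)$, replace $\lambda^j$ by $(1-\nu^{N-j})\lambda^j+\nu^{N-j}\mathbf e_m$, and $\rho_{mj}$ by $s_j\nu^{j-N}$. The scores at time $0$ do not change.

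As $\nu\to0$, the contribution of a waiting step at $y_{j'}$ to the score of edge $j$ changes by $-s_j\nu^{j-j'}+o(1)$. This tends to $0$, $-s_j$ or $-\infty$ according as $j'<j$, $j'=j$ or $j'>j$.

In the limit, the score of edge $j$ is therefore unchanged until the motion reaches $y_j$. During the wait at $y_j$, it is affine in $k$ and positive at both ends, and its last value is below $\bar L\|d_j\|^2$. The jump changes it by at most $2\bar L\|d_j\|^2-\rho_{1j}=-\bar L\|d_j\|^2$, which makes it negative. At all later times its limit is $-\infty$. Only finitely many strict inequalities are involved, so a small fixed $\nu$ works.

*Step 2: the instance.* Let $\varepsilon\in(0,1)$. Write the points of $\mathbf R^n$ as $(\frac12\mathbf 1+y,\varepsilon\pi)$, where $y\in\mathbf R^p$ and $\pi=(\pi_{jh})$ has rows $j=0,\dots,N$ and columns $h=1,\dots,m$. For a probability vector $\pi$, put

$$y(\pi):=\sum_{j,h}\pi_{jh}y_j,\qquad x(\pi):=\big(\tfrac12\mathbf 1+y(\pi),\ \varepsilon\pi\big).$$

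The set $C$ of all points $x(\pi)$ is as in Example 2.1, and $\operatorname{diam}C\le2$. With $\lambda^N:=\mathbf e_1$ and $\vartheta_{ij}:=-\sum_{j'<j}\rho_{ij'}-\frac12y_j^\top Q_iy_j$, define

$$f_i\big(\tfrac12\mathbf 1+y,\varepsilon\pi\big):=\tfrac12y^\top Q_iy+\tfrac\mu2\|\varepsilon\pi\|^2+\sum_{j,h}\big(\vartheta_{ij}+\varepsilon(\mathbf e_i-\lambda^j)_h\big)\pi_{jh}.$$

Its Hessian is $\operatorname{diag}(Q_i,\mu I)$. Let $x^0:=x(\pi^0)$, where $\pi^0$ minimizes

$$\Omega(\pi):=\zeta^\top y(\pi)+\bar L\psi(y(\pi))+\bar L\varepsilon\sum_{j,h}\pi_{jh}\log\pi_{jh}$$

over probability vectors. The functions $\Omega(\pi)$ and $\bar L\omega(x(\pi))$ differ by an affine function, and $\pi^0$ is positive. Hence $\bar LB_\omega(x(\pi),x^0)=\Omega(\pi)-\Omega(\pi^0)$.

The first two terms of $\Omega/\bar L$ are $(1+\|\zeta\|/\bar L)$-Lipschitz in $y$, which ranges over a set of diameter at most $1$. By the estimate in Example 2.1, the last term has $\gamma$-Hölder constant $O(\varepsilon^{1-\gamma})$ as a function of $\varepsilon\pi$. So (2) holds with the stated $H$ when $\varepsilon$ is small.

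*Step 3: concentration.* All limits below are taken as $\varepsilon\to0$, with the schedule fixed. We say that $\pi$ *concentrates at $j$* if its entries outside row $j$ are $O(e^{-c/\varepsilon})$ for some $c>0$, and its entries in row $j$ stay bounded away from zero.

Write $x^l=x(\pi^l)$. Given weights $\beta^0,\dots,\beta^{k-1}\in\Delta_m$, let $\pi$ minimize

$$\Omega(\pi)+\sum_{l<k}\nabla f_{\beta^l}(x^l)^\top x(\pi). \tag{12}$$

By Lemma 3.1(c), if $k\geq1$ and the first $k-1$ weights are multipliers, then $x(\pi)=x^{k-1}_{\beta^{k-1}}$. The optimality condition for (12) is

$$\pi_{jh}\ \propto\ \exp\Big(-\frac{S_j+\bar L\,y_j^\top\nabla\psi(y(\pi))}{\bar L\varepsilon}-\frac1{\bar L}\sum_{l<k}\big(\beta^l_h-\lambda^j_h+\varepsilon\mu\pi^l_{jh}\big)\Big), \tag{13}$$

where $S_j:=\zeta^\top y_j+\sum_{l<k}\sum_i\beta^l_i\big(\vartheta_{ij}+y_j^\top Q_iy(\pi^l)\big)$.

Suppose that $\beta^l\to\lambda(l)$ and $y(\pi^l)\to y_{j(l)}$ for all $l<k$. We claim that $\pi$ concentrates at $j(k)$.

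Under this supposition, each $S_j$ has a limit $\bar S_j$. The successive differences of the sequence $j\mapsto\bar S_j+\bar Ly_j^\top\nabla\psi(y_{j(k)})$ are the scores $\Sigma_k(j)$. By (10) and (11), this sequence has its unique minimum at $j(k)$.

Up to an additive constant, (12) converges uniformly to $\sum_{j,h}\bar S_j\pi_{jh}+\bar L\psi(y(\pi))$. By the gradient inequality for $\psi$ at $y_{j(k)}$, every minimizer of this limit is supported on row $j(k)$. Hence $y(\pi)\to y_{j(k)}$, and the claim follows from (13).

*Step 4: the method follows the schedule.* We show by induction that $\pi^k$ concentrates at $j(k)$, and that the multipliers can be chosen with $\beta^l\to\lambda(l)$ for $l<k$. Step 3 gives the case $k=0$.

Assume the statement at time $k$, and put $j:=j(k)$. By Step 3, the trial point $\hat x:=x^k_{\lambda(k)}$ equals $x(\hat\pi)$, where $\hat\pi$ concentrates at $j(k+1)$.

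If the step is a jump, then

$$\nabla f_i(x^k)^\top(\hat x-x^k)\to-\rho_{ij}-\tfrac12d_j^\top Q_id_j.$$

This limit is at least $-\frac72\bar L\|d_j\|^2$ for $i=1$, and at most $-4\bar L\|d_j\|^2$ for $i\ge2$. By Lemma 3.1(b), $\beta^k=\mathbf e_1$ is a multiplier for small $\varepsilon$.

If the step is a wait, consider the affine function $\pi\mapsto\nabla f_{\lambda^j}(x^k)^\top x(\pi)$. Its coefficients are bounded, and those in row $j$ agree up to $O(\varepsilon^2)$. Both $\pi^k$ and $\hat\pi$ concentrate at $j$. The definition of a multiplier and Lemma 3.1(a) therefore give

$$\frac\varepsilon2\|\pi^k-\pi^{k+1}\|^2\le B_\omega(x^k,x^{k+1})\le B_\omega(x^k,\hat x)\le\frac1{\bar L}\nabla f_{\lambda^j}(x^k)^\top(x^k-\hat x)=O(\varepsilon^2).$$

Thus $\pi^{k+1}_{jh}/\pi^k_{jh}\to1$ for every $h$. Comparing (13) at times $k$ and $k+1$, we find that $\beta^k_h-\lambda^j_h$ is independent of $h$ up to $o(1)$. These numbers sum to zero, so $\beta^k\to\lambda^j$.

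In both cases, Step 3 completes the induction.

Finally, $f_i(x(\pi))\to-\sum_{j'<j}\rho_{ij'}$ whenever the mass of row $j$ tends to $1$. Comparing $x^k$ with a point supported on row $j(k)+1$, we get $\liminf u_0(x^k)\ge3\bar L\|d_{j(k)}\|^2$. A small fixed $\varepsilon$ proves the lemma. □

#### 4.2.2 A slow schedule

The motion below turns from one coordinate axis to the next, with geometrically growing waits on the axes. The objective used during a wait has curvature $\mu$ along the current axis and curvature $L$ along the next $m-2$ axes.

*Proof of Theorem 4.2.* *Step 1: the arc.* For $s\in\mathbf Z$, let $q_s:=\mu$ if $m-1$ divides $s$, and $q_s:=L$ otherwise. For $\varrho>1$, put $\chi:=\sum_{s\ge1}\varrho^{-s}q_s$. As $\varrho\downarrow1$, we have $\chi\log\varrho\to\frac{(m-2)L+\mu}{m-1}$, and so

$$\frac{-\log(1-\mu/\chi)}{\log\varrho}\to\frac{m-1}{(m-2)\kappa+1}.$$

We may therefore fix $\varrho>1$ with $(1-\mu/\chi)/\varrho>\varrho^{-\alpha}$. For $\xi>0$ and $u\in[0,1]$, define

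$$a(u):=1-u,\qquad J(u):=\frac2{\chi\varrho}\int_0^uv\Big[\frac{\chi(1-v)}{v+\xi}-\mu-\xi\Big]dv.$$

As $\xi\to0$, $J(1)\to(1-\mu/\chi)/\varrho$. Fix $\xi$ such that $J(1)>\varrho^{-\alpha}$.

The bracket decreases in $v$. Hence $J(u)/u^2$ extends to a smooth decreasing function on $[0,1]$, which is positive because $J(1)>0$. It follows that $b:=\sqrt J$ is smooth on $[0,1]$. Put $\theta:=b(1)$ and

$$\Psi:=\chi a^2+\mu(1-a)^2+\chi\varrho b^2.$$

For $\tau\in[1/\kappa,\varrho]$, differentiation gives

$$\Psi'=-\frac{2\chi\xi(1-u)}{u+\xi}-2\xi u,\qquad(a^2+\tau b^2)'\le-\frac{2\xi(1-u)}{u+\xi}-\frac{2\mu u}{\kappa\chi\varrho}. \tag{14}$$

Both right-hand sides are bounded above by a negative constant on $[0,1]$. Taking $\tau=1$ shows that $a^2+b^2\le1$ and $\theta<1$.

*Step 2: the schedule.* Let $S$ be the least integer with $\varrho^{S-1}>K$, and index the coordinates of $\mathbf R^{S+1}$ by $r=0,\dots,S$. An integer $M$ and numbers $T,A\ge1$ will be chosen below, independently of $K$. Put $N:=MS$, $\delta_r:=\theta^r/2$ and

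$$y_{rM+l}:=\delta_r\big(a(l/M)\,\mathbf e_r+b(l/M)\,\mathbf e_{r+1}\big),\qquad0\le r<S,\quad0\le l\le M.$$

The $M$ edges from $y_{rM}$ to $y_{(r+1)M}$ form *arc $r$*. Let $Q_i:=\operatorname{diag}(q_{r-i})_{r=0}^S$ and $\zeta:=-A\mathbf e_0$. Let $i(s)\in\{1,\dots,m-1\}$ be congruent to $s$ modulo $m-1$, and put $Z:=\sum_{s\le0}\varrho^s$. The waits are as follows.

- At $y_0$, wait $\lceil TZ\rceil$ steps with weight $Z^{-1}\sum_{s\le0}\varrho^s\mathbf e_{i(s)}$.
- At $y_{sM}$, for $1\le s<S$, wait $\lceil T\varrho^s\rceil$ steps with weight $\mathbf e_{i(s)}$.
- At every other $y_j$ with $j<N$, wait one step with weight $\mathbf e_1$.

We call the wait at $y_{sM}$ *long wait $s$*. The numbers $\rho_{ij}$ are those of a basic schedule.

*Step 3: the sign conditions (10).* Consider an edge $j=rM+l$ of an arc $r\ge1$, and let $u:=l/M$. Since $d_j$ is supported on coordinates $r$ and $r+1$, we have $\Sigma_0(j)=0$.

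For $0\le s\le r$, let $G_s$ be the total contribution of the long waits $0,\dots,s$ to the score of this edge, computed with unrounded lengths. Put $\chi_r(s):=\sum_{s'\le s}\varrho^{s'}q_{r-s'}$ and

$$\Phi_s:=\chi_r(s)a^2+\chi_{r+1}(s)b^2\quad(s<r),\qquad\Phi_r:=\varrho^r\Psi.$$

Then

$$G_s\ge\frac{T\delta_r^2}2\big[\Phi_s(u)-\Phi_s(u+1/M)\big]-4\bar L\|d_j\|^2\,TZ\varrho^s. \tag{15}$$

For $s<r$, this follows from the definition of the score, because the waiting points are orthogonal to every $Q_id_j$. For $s=r$, the waiting point $\delta_r\mathbf e_r$ adds the term $T\varrho^r\mu\delta_r^2\,[a(u+1/M)-a(u)]$. Since $\chi_r(r)=\varrho^r(\chi+\mu)$ and $\chi_{r+1}(r)=\varrho^{r+1}\chi$, we again obtain (15).

We have $\chi_r(s)\ge\mu\varrho^s$ and

$$\chi_r(s)/\kappa\le\chi_{r+1}(s)=\varrho\,\chi_r(s-1)\le\varrho\,\chi_r(s).$$

So (14) applies to every $\Phi_s$. Also $\|d_j\|=O(\delta_r/M)$, because $a$ and $b$ are smooth. Hence

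$$G_s\ge T\varrho^s\delta_r^2\big(c_1/M-c_2/M^2\big),$$

where $c_1,c_2>0$ do not depend on $M,T,S,j,s$. Fix $M$ so that $c_3:=c_1/M-c_2/M^2>0$.

For $1\le k\le k_0$, we have $\Sigma_k(j)=kG_0/(TZ)>0$. For $k_0<k\le k_j$, let $s$ be the last completed long wait. Then $\Sigma_k(j)$ is a convex combination of $G_s$ and $G_{\min\{s+1,r\}}$, plus an error. The error consists of the $\nabla\psi$ term and of at most $2M(s+1)$ whole or fractional steps, which come from jumps, one-step waits and rounding.

Coordinates $r$ and $r+1$ of every point of the schedule are at most $\delta_r/\theta$, and the $Q_i$ are diagonal. So each error term is at most $c_4\delta_r^2$ in absolute value, with $c_4$ independent of $T,S,j,k$. Therefore

$$\Sigma_k(j)\ge\delta_r^2\big[c_3T\varrho^s-c_4(2M(s+1)+1)\big].$$

Fix $T$ so large that the bracket is positive for all $s\ge0$.

For an edge $j$ of arc $0$, we have $d_j^\top\zeta=A/(2M)$ and $k_j\le\lceil TZ\rceil+2M$. Up to time $k_j$, the other terms of its score are bounded independently of $A$ and $S$. A large fixed $A$ completes the verification of (10).

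*Step 4: the rate.* Apply Lemma 4.2. The instance has $H=2+A/\bar L$ and $n=S+1+m(MS+1)=O(\log K)$. Long wait $S-1$ lasts more than $K$ steps, so $K\le k_{N-1}$.

Let $1\le k\le K$, and let edge $j(k)$ belong to arc $r$. Then $k\ge\varrho^{r-1}$ and $\|d_{j(k)}\|\ge\delta_r/M$. Since $\theta^2>\varrho^{-\alpha}$,

$$u_0(x^k)\ge\frac{\bar L\theta^{2r}}{2M^2}\ge\frac{\bar L}{2M^2}(\varrho k)^{-\alpha}.\qquad\square$$

These instances have large linear coefficients, and their starting points are very close to the relative boundary of $C$. The constant in Theorem 4.1 nevertheless stays bounded on them, as does the constant in the next result.

### 4.3 Comparison with a single objective

The term $\frac{A_k}2\|v^k\|^2$ in (7) appears because $z$ need not minimize the scalarizations used at earlier steps. For $m=1$ this term is absent, and the exponent improves.

**Proposition 4.1.** *Suppose that Assumptions 2.1 and 3.1 hold, with $m=1$ and $L_k=\bar L\ge L$. Put $\bar\sigma:=2\sqrt\kappa/(1+\kappa)$. For every $\alpha<\min\{1+\bar\sigma,\frac2{2-\gamma}\}$, we have $u_0(x^k)\le ck^{-\alpha}$ for all $k\geq1$, where $c$ depends only on $\alpha$ and the quantities listed in Theorem 4.1. If $f_1$ is quadratic, $\bar\sigma$ may be replaced by $1$.*

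*Proof.* We use the notation of Section 4.1. Now $\varphi_k=\varphi:=f_1/\bar L$, and $z$ minimizes $\varphi$ over $C$, so $\nabla\varphi(z)^\top v^k\ge0$. Put

$$D_k:=B_\omega(z,x^k)+\varphi(x^k)-\varphi(z),\qquad\Gamma_k:=\nabla\varphi(x^k)^\top v^k\ge u_0(x^k)/\bar L.$$

By (8), Lemma 3.1(c) and (2),

$$D_{k+1}\le D_k-\Gamma_k\le H\|v^k\|^\gamma-W_k^\top v^k. \tag{16}$$

Let $a:=L/(\bar L\sqrt\kappa)$. Adding Lemma 2.1 to its version with $x$ and $z$ exchanged gives $\|w^k\|^2+a^2\|v^k\|^2\le(2a/\bar\sigma)(w^k)^\top v^k$. Since $(w^k)^\top v^k\le\Gamma_k$,

$$\|w^k\|^2\le\frac{2a}{\bar\sigma}\Gamma_k,\qquad\|w^k-av^k\|^2\le\frac{2a(1-\bar\sigma)}{\bar\sigma}\Gamma_k. \tag{17}$$

Choose $\sigma\in(0,\bar\sigma)$ with $\alpha\le1+\sigma\ne\frac2{2-\gamma}$. For $k_*\ge2$, put $\tilde t_k:=\sigma/(k+k_*)$ and $\tilde E_k:=D_k+\tilde t_{k-1}\|W_k\|^2/(2a)$. Note that $(1-\tilde t_k)\tilde t_{k-1}-\tilde t_k\ge\tilde t_k^2(1-\sigma)/\sigma$. Averaging the two bounds on $D_{k+1}$ in (16), with weights $1-\tilde t_k$ and $\tilde t_k$, we get

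$$\begin{aligned}\tilde E_{k+1}\le{}&(1-\tilde t_k)(\tilde E_k-\Gamma_k)+\tilde t_kH\|v^k\|^\gamma+\frac{\tilde t_k}{2a}\|w^k\|^2\\&+\frac{\tilde t_k}aW_k^\top(w^k-av^k)-\frac{\tilde t_k^2(1-\sigma)}{2a\sigma}\|W_k\|^2.\end{aligned}$$

By Young's inequality and (17), the second line is at most $(1-2c_0)\Gamma_k$, where $1-2c_0:=\frac{\sigma(1-\bar\sigma)}{\bar\sigma(1-\sigma)}<1$. Choose $k_*$ so that $\tilde t_0(1+1/\bar\sigma)\le c_0$. Then, for $k<K$,

$$\tilde E_{k+1}+c_0u_0(x^K)/\bar L\le(1-\tilde t_k)\tilde E_k+\tilde t_kH\|v^k\|^\gamma.$$

Multiply by $\prod_{l\le k}(1-\tilde t_l)^{-1}$, which has order $(k+1)^\sigma$, and sum over $k<K$. As in the proof of Theorem 4.1, this gives (3), and Lemma 2.3 applies.

If $f_1$ is quadratic, repeat the argument in the inner product defined by its Hessian. Condition (5) and Lemma 3.1 do not depend on the inner product, while $H$ and $\operatorname{diam}C$ change by factors controlled by $\mu$ and $L$. The condition number is now $1$, so $\bar\sigma$ may be taken arbitrarily close to $1$. □

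For the KL distance, $\gamma$ can be taken close to $1$. One objective then admits every exponent below $1+\frac{2\sqrt\kappa}{1+\kappa}$, whereas Theorem 4.2 with $m=3$ excludes every exponent above $1+\frac2{1+\kappa}$. The gap is positive for every $\kappa>1$.

## 5 Conclusion

We determined the worst-case rate exponent of the multi-objective Bregman proximal gradient method on smooth strongly convex problems whose compact feasible set is enforced by a steep $\gamma$-Hölder kernel. For bounds that are uniform in the dimension and the number of objectives, given the Hölder constant, the exponent is $\min\{1+1/\kappa,\ 2/(2-\gamma)\}$. For the KL distance and $\gamma$ close to $1$, it equals $1+1/\kappa$, and three objectives are already slower than one.

Several questions remain open. For fixed $m\ge3$ the two bounds leave a gap, and for $m=2$ we do not know whether a separation from $m=1$ occurs. The lower bound uses polytopes with several equality constraints, so it does not settle the plain simplex with a uniform starting point. Finally, Lemma 3.1(c) needs the kernel to enforce all the inequality constraints, so general nonsmooth terms $g_i$ are not covered.
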